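# On the detection of factors in integrated covariance matrices under scalar leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a driftless $p$-dimensional diffusion observed $n$ times, with $p/n\to y\in(0,\infty)$, whose covolatility is a scalar process times a constant matrix. This is the class $\mathcal C$ of Zheng and Li (2011), whose time-variation adjustment removes the scalar process from the limiting spectral distribution even under leverage. We show that no method can remove it from inference on individual eigenvalues. Suppose that the integrated covariance matrix is proportional to the identity plus finitely many bounded positive spikes, and that the variances of the sampling intervals are $O(1/n)$ with sum bounded below. Without leverage, the detection threshold for a spike is $\sqrt y$. With leverage acting inside the sampling intervals, the worst-case threshold over volatilities with quarticity ratio at most $\kappa$ is exactly $\sqrt{\kappa y}$. The examples giving the lower bound satisfy all the assumptions of Zheng and Li, with leverage through one Brownian coordinate. For small $y$, the law of the interval variances can also be prescribed. The threshold is attained by a *partially adjusted* realized covariance matrix, which estimates every spike above it under arbitrary scalar leverage and endogenous sampling.

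*Key words:* high frequency, integrated covariance matrix, leverage effect, spiked model, contiguity.

## 1. Introduction

### 1.1. Background

Let $\mathbf W$ be a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and consider log prices

$$d\mathbf X_t=\gamma_t\Lambda\,d\mathbf W_t,\tag{1.1}$$

where $\Lambda$ is a nonrandom $p\times p$ matrix and $\gamma$ is a progressively measurable scalar process. Prices are recorded at finite stopping times $0=\tau_0\le\dots\le\tau_n$. Put

$$\Delta\mathbf X_\ell=\mathbf X_{\tau_\ell}-\mathbf X_{\tau_{\ell-1}},\qquad w_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}\gamma_t^2\,dt,\qquad \bar w=\sum_{\ell=1}^n w_\ell .$$

The *integrated covariance* (ICV) matrix is $\Sigma_p=\bar w\Lambda\Lambda^T$, and the *realized covariance* (RCV) matrix is $\Sigma_p^{\rm RCV}=\sum_\ell\Delta\mathbf X_\ell\Delta\mathbf X_\ell^T$.

Zheng and Li (2011) found that when $p/n\to y$, the limiting spectral distribution (LSD) of the RCV matrix depends on the weights $w_\ell$. Their remedy is the *time-variation adjusted* matrix (TVARCV) $\hat\sigma^2\widetilde\Sigma_p$, where

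$$\hat\sigma^2=\frac{\operatorname{tr}\Sigma_p^{\rm RCV}}p,\qquad \widetilde\Sigma_p=\frac pn\sum_{\ell=1}^n\frac{\Delta\mathbf X_\ell\Delta\mathbf X_\ell^T}{|\Delta\mathbf X_\ell|^2}.$$

By their Theorem 2, it has the LSD of a sample covariance matrix of $n$ i.i.d. observations. That theorem permits leverage: $\gamma$ may depend on a limited number of coordinates of $\mathbf W$. Principal component analysis, one of their motivations, needs individual eigenvalues, which an LSD does not see. We ask how far their conclusion extends to those.

### 1.2. Spiked models in random matrix theory

For i.i.d. Gaussian data with covariance $I+\theta\mathbf u\mathbf u^T$, $|\mathbf u|=1$, the top sample eigenvalue leaves the bulk exactly when $\theta>\sqrt y$ [Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)]. If $\theta<\sqrt y$ and $\mathbf u$ is unknown, no test is consistent [Onatski, Moreira and Hallin (2013), Perry et al. (2018)]. Multiplying the observations by independent positive scalars does not raise this threshold, because self-normalization removes them. Self-normalized matrices in such models are studied by Li et al. (2022) and Wang, Yang and Han (2026).

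The work of Zheng and Li has been extended to piecewise constant covolatility without leverage [Heinrich and Podolskij (2014)], to noisy prices [Xia and Zheng (2018)] and to BEKK models [Ding and Zheng (2022)]. Those results concern the bulk of the spectrum.

The closest results to ours come from phase retrieval. Lu and Li (2020) and Mondelli and Montanari (2019) study i.i.d. Gaussian vectors with labels that depend on one projection. For a known link between projection and label, the latter paper finds the best reweighting of the sample covariance matrix and proves a second moment lower bound. In our problem the label is $w_\ell$. The link is unknown, may change with the entire past, and may be present when there is no spike.

### 1.3. The case of leverage

Define the *quarticity ratio*

$$\kappa_n=\frac{n\sum_\ell w_\ell^2}{\bar w^2}\ge1 .$$

For equally spaced times on $[0,1]$ and a fixed continuous $\gamma$, it tends to $\int\gamma^4/(\int\gamma^2)^2$. Under the assumptions of Section 2, we show that the worst-case detection threshold is that of $n/\kappa_n$ i.i.d. observations. Thus time variation, which costs nothing when it is exogenous, has an exact price under leverage.

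The following calculation explains the formula. Let $B$ be a scalar Brownian motion and let $T=nw_\ell$ be a bounded stopping time with $ET=1$ and $ET^2=\kappa$. The normalized return in the spike direction is $g=\sqrt{1+\theta}\,B_T/\sqrt T$. Among intervals with a given $T$, the visible spike is $e(T)=E(g^2\mid T)-1$. Without leverage, $e\equiv\theta$. With leverage, Wald's identity still gives $E[Te(T)]=\theta$, but this only forces $Ee(T)^2\ge\theta^2/\kappa$. We construct stopping rules that attain or approach this bound without revealing the spike in other ways. We also construct an estimator that relies only on the martingale property behind Wald's identity.

Section 2 states the results, Section 3 proves them, and Section 4 discusses their scope.

*Notation.* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_k$ for the $L^k$ norm, and $\lambda_i$ for the $i$th largest eigenvalue. An event holds *with high probability* if, for every $D$, it fails with probability at most $p^{-D}$ for all large $p$, uniformly over the models considered. Constants $C$ do not depend on $p$.

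## 2. Main results

We use the following assumptions, in which $M$ is a constant.

* **(A.i)** $p/n\to y\in(0,\infty)$.
* **(A.ii)** $\Lambda\Lambda^T=I+\sum_{i=1}^r\theta_i\mathbf u_i\mathbf u_i^T$, with orthonormal $\mathbf u_i$, $0\le r\le M$ and $M\ge\theta_1\ge\dots\ge\theta_r>0$. We set $\theta_i=0$ for $i>r$.
* **(A.iii)** $\max_\ell nw_\ell\le M$ and $\bar w\ge1/M$ almost surely.

Our examples have much more structure.

**Definition 1.** A sequence $\gamma=\gamma^{(p)}$ of adapted càdlàg processes, with observation times $\tau_\ell=\ell/n$, is *admissible* if:

* $1/C<\gamma_t<C$ for a constant $C$;
* $\gamma$ is a function of the first coordinate $W^{(1)}$ and of variables independent of $\mathbf W$;
* $\bar w$ converges almost surely to a constant.

Under (A.i) and (A.ii), an admissible $\gamma$ gives a process satisfying assumptions (C.i)–(C.ix) of Zheng and Li (2011), with $\mathcal I_p=\{1\}$ and $\delta_1=\delta_2=0$. Their normalization $\operatorname{tr}\Lambda\Lambda^T=p$ only moves a factor $1+O(1/p)$ from $\Lambda$ to $\gamma$.

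### 2.1. The largest eigenvalue of the TVARCV matrix

**Proposition 1.** *Assume (A.i).*

*(i) Assume (A.ii) with $\theta_1=\theta$ fixed. Suppose that there are positive $\mathcal F_{\tau_{\ell-1}}$-measurable $w_\ell^0$ with $\max_\ell|w_\ell/w^0_\ell-1|\le\varepsilon_p$, for nonrandom $\varepsilon_p\to0$. If $\theta>\sqrt y$, then $\lambda_1(\widetilde\Sigma_p)\to(1+\theta)(1+y/\theta)$ in probability. Otherwise $\lambda_1(\widetilde\Sigma_p)\le(1+\sqrt y)^2+o_P(1)$.*

*(ii) For every $L>0$ there is an admissible $\gamma$ such that, with $\Lambda=I$, $P(\lambda_1(\widetilde\Sigma_p)>L)\to1$.*

Part (i) covers all positive weights when $\gamma$ and the observation times are independent of $\mathbf W$, since these can then be included in $\mathcal F_0$. Part (ii) shows that, within the assumptions of Zheng and Li, the TVARCV matrix can display an arbitrarily large factor that does not exist.

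### 2.2. Lower bounds for all procedures

Fix $\theta>0$ and an admissible $\gamma$. For a unit vector $\mathbf u$, choose an orthogonal matrix $O_{\mathbf u}$ with first column $\mathbf u$. We compare the following laws of $(\Delta\mathbf X_\ell,w_\ell)_{\ell\le n}$, so the statistician is even told the weights.

* $P_{\mathbf u}$ is the law under (1.1) with $\Lambda=(I+\theta\mathbf u\mathbf u^T)^{1/2}O_{\mathbf u}$, and $\bar P$ is its average over uniformly distributed $\mathbf u$.
* $P_0$ is the law when $\Lambda=I$ and $\gamma$ is replaced by a copy independent of $\mathbf W$.

**Theorem 1.** *Assume (A.i). Let $\kappa\ge1$ and $\theta^2/(\kappa y)<c<1$. There is an admissible $\gamma$ with $\kappa_n\le\kappa$ such that, uniformly over events $E$,*

$$|\bar P(E)-P_0(E)|\le\Big\{\big((1-c)^{-1/2}-1\big)P_0(E)\Big\}^{1/2}+o(1).\tag{2.1}$$

In particular, $\bar P$ is contiguous to $P_0$, so the spike can be neither detected nor estimated consistently. Taking $\kappa$ large and $c$ small shows more. For any spike size $\theta$ and any ratio $y$, the two laws can be made arbitrarily close in total variation.

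The bounds on $\gamma$ in Theorem 1 depend on $\theta,\kappa,y,c$ and may be far apart. The next theorem obtains the same threshold for a prescribed law of the weights, however mild, when the spike is small.

**Theorem 2.** *Let $\nu$ be a probability measure with compact support in $(0,\infty)$, and put $\kappa(\nu)=\int t^2d\nu/(\int t\,d\nu)^2$. There is $\theta_0(\nu)>0$ with the following property. Under (A.i), if $\theta\le\theta_0(\nu)$ and $\theta^2/(\kappa(\nu)y)<c<1$, then (2.1) holds for an admissible $\gamma$ whose rescaled weights $nw_\ell$ are i.i.d. with law $\nu$.*

**Remark 1.** The mechanism in Theorem 2 is an ARCH effect. Volatility is constant on each half of a sampling interval, and a large move of the factor in the first half makes high volatility more likely in the second.

**Remark 2.** The same laws arise with $\gamma\equiv1$ if the durations $w_\ell$ are generated by the stopping rules in the proofs. Both theorems therefore also apply to constant volatility with endogenous sampling, in the sense of Li et al. (2014), over the random horizon $\tau_n$.

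### 2.3. The partially adjusted realized covariance matrix

For $s>0$, define

$$\widehat\Sigma(s)=\sum_{\ell=1}^n\frac{\Delta\mathbf X_\ell\Delta\mathbf X_\ell^T}{s\hat\sigma^2+|\Delta\mathbf X_\ell|^2},\qquad N(s)=\#\{i:\lambda_i(\widehat\Sigma(s))>1+1/s\}.$$

Up to scale, this family runs from the TVARCV matrix at $s=0$ to the RCV matrix at $s=\infty$. Put

$$\theta_*=\sqrt{\kappa_n\,p/n},\qquad \hat\theta_*=\frac{(p\sum_\ell|\Delta\mathbf X_\ell|^4)^{1/2}}{\sum_\ell|\Delta\mathbf X_\ell|^2},\qquad \hat\theta_i=\sup\big(\{\hat\theta_*\}\cup\{s\ge\hat\theta_*:N(s)\ge i\}\big).$$

The estimators have no tuning parameter and do not use $r$ or $M$.

**Theorem 3.** *Assume (1.1) and (A.i)–(A.iii), and fix $\varepsilon>0$. With high probability,*

$$\#\{i:\theta_i\ge s+\varepsilon\}\le N(s)\le\#\{i:\theta_i>s-\varepsilon\}\quad\text{for all }s\ge\theta_*+\varepsilon,\tag{2.2}$$

*and*

$$|\hat\theta_*-\theta_*|\le\varepsilon,\qquad\max_{i\le p}|\hat\theta_i-\max(\theta_i,\theta_*)|\le3\varepsilon.\tag{2.3}$$

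Here $\gamma$ and the observation times may depend on all coordinates of $\mathbf W$, and no stationarity or continuity is required. Counting eigenvalues along a one-parameter family is analogous to the Bethe Hessian method of Saade, Krzakala and Zdeborová (2014).

**Corollary 1.** *Consider testing $\theta_1=0$ against $\theta_1\ge\theta$ under (1.1) and (A.i)–(A.iii).*

*(i) Restrict to models with $\kappa_n\le\kappa$. If $\theta>\sqrt{\kappa y}$, there is a test whose two error probabilities tend to zero uniformly, for every $M$. If $\theta<\sqrt{\kappa y}$ and $M$ is large enough, there is no such test.*

*(ii) The same holds, with $\kappa=\kappa(\nu)$, for the models whose rescaled weights are i.i.d. with a given law $\nu$ as in Theorem 2, provided that $\kappa(\nu)y\le\theta_0(\nu)^2$.*

*Proof.* Reject when $\hat\theta_1>(\theta+\sqrt{\kappa y})/2$ and apply (2.3). In case (ii), $\kappa_n\to\kappa(\nu)$ by the law of large numbers. The negative statements follow from (2.1). ∎

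## 3. Proofs

### 3.1. Preliminaries

Write $\boldsymbol\zeta_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}\gamma_t\,d\mathbf W_t$, so that $\Delta\mathbf X_\ell=\Lambda\boldsymbol\zeta_\ell$.

**Lemma 1.** *Let $S\le b$ be a stopping time of a scalar Brownian motion $B$, possibly using independent randomization, and let $T=S+1$. There is an admissible $\gamma$ for which the pairs $(nw_\ell,\sqrt n\boldsymbol\zeta_\ell)$ are i.i.d. copies of*

$$\big(T,\ (B_T,\sqrt T\,\mathbf Z')\big),\tag{3.1}$$

*where $\mathbf Z'\sim N(0,I_{p-1})$ is independent of $(T,B_T)$.*

*Proof.* Rescale one sampling interval to $[0,1)$. Compute $S$ from the Brownian motion $B_t=\sqrt{2b}\,W^{(1)}_{t/(2b)}$, and put $S'=S/(2b)\le1/2$. Let $\gamma^2=2b$ on $[0,S')$ and $\gamma^2=1/(1-S')$ on $[S',1)$. Then $\int\gamma^2=T$. By the strong Markov property, $\int\gamma\,dW^{(1)}$ is $B_S$ plus a standard normal variable independent of $(S,B_S)$. The other coordinates of $\mathbf W$ are independent of $\gamma$, which gives (3.1).

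Repeat the construction independently on each interval. Hoeffding's inequality and the Borel–Cantelli lemma give $\bar w\to ET$. ∎

In all our examples the intervals are independent, and each has a law of the form (3.1). Put $\mathbf Z_\ell=\Delta\mathbf X_\ell/\sqrt{w_\ell}$. Under $P_0$ these vectors are standard normal and independent of the weights. Under $P_{\mathbf u}$ only the law of $(nw_\ell,\mathbf u^T\mathbf Z_\ell)$ changes, to that of $(T,g)$ with $g=\sqrt{1+\theta}\,B_T/\sqrt T$. If $f_\ell$ is the density of this pair with respect to $\mathrm{law}(T)\otimes N(0,1)$, then

$$L_{\mathbf u}:=\frac{dP_{\mathbf u}}{dP_0}=\prod_{\ell=1}^nf_\ell(nw_\ell,\mathbf u^T\mathbf Z_\ell).\tag{3.2}$$

For nonrandom $T$, the density is

$$\varphi_\theta(x)=(1+\theta)^{-1/2}\exp\Big\{\frac{\theta x^2}{2(1+\theta)}\Big\}.$$

For a density $f$ of this kind, define $K_f(\rho)=E[f(T,G)f(T,G')]$. Here $G,G'$ are jointly standard normal with correlation $\rho$, and independent of $T$. A Gaussian integral gives

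$$K_{\varphi_\theta}(\rho)=(1-\theta^2\rho^2)^{-1/2}\qquad\text{if }\theta|\rho|<1.\tag{3.3}$$

**Lemma 2.** *Suppose that $f(t,x)$ is even in $x$. Then $K_f$ is a convex function of $\rho^2$, and $K_f(0)=1$. If $f$ is square integrable, then $K_f(\rho)=1+\sum_{k\ge1}a_k\rho^{2k}$, where*

$$a_k\ge0,\qquad\sum_ka_k=\|f-1\|_2^2,\qquad a_1=\tfrac12E\big[\{E(g^2\mid T)-1\}^2\big].$$

*Proof.* In the square integrable case, expand $f(t,\cdot)$ in the orthonormal Hermite polynomials $H_k$ and use $E[H_j(G)H_k(G')]=\rho^k1_{\{j=k\}}$. In general, the same expansion shows that $K_{f\wedge m}$ is convex in $\rho^2$, and we let $m\uparrow\infty$. Finally, $K_f(0)=1$ because $E[f(T,G)\mid T]=1$. ∎

The next lemma is the conditional second moment method, as used by Perry et al. (2018).

**Lemma 3.** *Let $0<c<1$. Suppose that events $E_{\mathbf u}$, jointly measurable in $\mathbf u$ and the data, satisfy $\inf_{\mathbf u}P_{\mathbf u}(E_{\mathbf u})\to1$. Suppose also that, for large $p$,*

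$$E_0[L_{\mathbf u}L_{\mathbf v}1_{E_{\mathbf u}\cap E_{\mathbf v}}]\le(1-\rho^2)^{-cp/2},\qquad\rho=\mathbf u^T\mathbf v .$$

*Then (2.1) holds.*

*Proof.* Let $L=\int L_{\mathbf u}\,d\mathbf u$ and $\tilde L=\int L_{\mathbf u}1_{E_{\mathbf u}}\,d\mathbf u$, so that $E_0|L-\tilde L|\to0$. For independent uniform $\mathbf u,\mathbf v$, the variable $\rho^2$ has the Beta$(\frac12,\frac{p-1}2)$ law. Hence

$$E_0\tilde L^2\le\frac{\mathrm B\big(\frac12,\frac{p-1-cp}2\big)}{\mathrm B\big(\frac12,\frac{p-1}2\big)}\to(1-c)^{-1/2}.$$

Now apply the Cauchy–Schwarz inequality to $E_0[(\tilde L-1)1_E]$. ∎

**Lemma 4.** *Assume (A.i) and (A.iii). Let $A_\ell$ be symmetric and $\mathcal F_{\tau_{\ell-1}}$-measurable, with $\|A_\ell\|_F\le\alpha$ for a nonrandom $\alpha$. Then $Y_\ell=\boldsymbol\zeta_\ell^TA_\ell\boldsymbol\zeta_\ell-w_\ell\operatorname{tr}A_\ell$ are martingale differences, and for every $k\ge2$,*

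$$\|Y_\ell\|_k\le\frac{C_k\alpha}p,\qquad\Big\|\max_{\ell\le n}\Big|\sum_{j\le\ell}Y_j\Big|\Big\|_k\le\frac{C_k\alpha}{\sqrt p}.$$

*Proof.* We use the Burkholder–Davis–Gundy inequality for a continuous vector martingale started at zero: $E\sup|\mathbf V|^k\le C_kE(\operatorname{tr}\langle\mathbf V\rangle_\infty)^{k/2}$, with $C_k$ independent of the dimension.

Let $\boldsymbol\zeta(t)=\int_{\tau_{\ell-1}}^t\gamma\,d\mathbf W$ on $[\tau_{\ell-1},\tau_\ell]$. By Itô's formula, $Y_\ell=2\int\gamma_t(A_\ell\boldsymbol\zeta(t))^Td\mathbf W_t$. Two applications of the inequality give

$$\|Y_\ell\|_k\le C_k\sqrt{M/n}\;\big\|\sup_t|A_\ell\boldsymbol\zeta(t)|\big\|_k\le C_kM\alpha/n .$$

The integral is thus a true martingale. The second bound follows from the discrete Burkholder inequality and Minkowski's inequality. ∎

Take $A_\ell=\Lambda^T\Lambda$, which under (A.ii) has trace $p+O(1)$ and Frobenius norm $O(\sqrt p)$. Markov's inequality shows that, with high probability,

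$$\max_\ell\big||\Delta\mathbf X_\ell|^2-pw_\ell\big|\le p^{-2/5},\qquad\text{and hence}\qquad|\hat\sigma^2-\bar w|+|\hat\theta_*-\theta_*|\le Cp^{-2/5}.\tag{3.4}$$

### 3.2. Proof of Proposition 1

(i) We use Theorem 3, whose proof does not depend on this proposition. Divide $\gamma$ by $\sqrt{nw_\ell^0}$ on the $\ell$th interval. This leaves $\widetilde\Sigma_p$ unchanged and makes $nw_\ell\to1$ uniformly, so that $\theta_*\to\sqrt y$.

By (3.4), for fixed $s$ the matrix $(s+y)\widehat\Sigma(s)$ lies between $(1-o_P(1))\widetilde\Sigma_p$ and $(1+o_P(1))\widetilde\Sigma_p$. Also $(s+y)(1+1/s)=(1+s)(1+y/s)$. Apply (2.2) with $s$ slightly above $\max(\theta,\sqrt y)$. If $\theta>\sqrt y$, apply it also with $s$ slightly below $\theta$.

(ii) Let $S=b\wedge\inf\{t:B_t^2\ge2L(t+1)\}$. By the law of the iterated logarithm, $P(S<b)>1/2$ for large $b$. With $T=S+1$ and $g=B_T/\sqrt T$, we have $Eg^2\ge E[B_S^2/T]>L$. For the process of Lemma 1,

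$$(\widetilde\Sigma_p)_{11}=\frac1n\sum_\ell g_\ell^2\,\frac p{g_\ell^2+|\mathbf Z_\ell'|^2}.$$

Since $g$ has all moments, the fractions tend to one uniformly in $\ell$, in probability. Therefore $(\widetilde\Sigma_p)_{11}\to Eg^2>L$ in probability. ∎

### 3.3. Proof of Theorem 1

We first show that a bounded stopping rule can erase almost all evidence of a spike of any size. The rule performs rejection sampling on widely separated time scales. Put $\rho_0=1/(2+2\theta)$.

**Lemma 5.** *For all $\theta,\varepsilon>0$ there is a bounded randomized stopping time $S$ such that, for $T=S+1$, the density $f$ is even in $x$ and*

$$K_f(\rho_0)\le1+\varepsilon,\qquad E[f(T,G)\log f(T,G)]\le\varepsilon .$$

*Proof.* Fix an integer $J\ge2$ and $\delta\in(0,1)$. For $j\le J$, put

$$t_j=\delta^{-j},\qquad G_j=B_{t_j}/\sqrt{t_j},\qquad\tilde G_j=B_{t_j+1}/\sqrt{t_j+1}.$$

Let $\alpha_j(x)=e^{-\theta x^2/2}$ for $j<J$, and let $\alpha_J=1$. If the rule has not stopped before $t_j$, it stops at $t_j$ with probability $\alpha_j(G_j)$. Define

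$$\pi_j(x)=P(S=t_j\mid\tilde G_j=x)=E\Big[\alpha_j(G_j)\prod_{i<j}(1-\alpha_i(G_i))\,\Big|\,\tilde G_j=x\Big].$$

This function is even, and Bayes' formula gives

$$f(t_j+1,x)=\varphi_\theta(x)\,\frac{\pi_j(x/\sqrt{1+\theta})}{P(S=t_j)}.$$

Let $\delta\to0$ with $J$ fixed. Given $\tilde G_j=x$, the Gaussian vector $(G_1,\dots,G_j)$ converges in law to $j-1$ independent standard normals followed by the constant $x$. Put $q=Ee^{-\theta G^2/2}=(1+\theta)^{-1/2}$. Then $\pi_j(x)\to(1-q)^{j-1}\alpha_j(x)$. Consequently, $P(S=t_j)$ tends to $q(1-q)^{j-1}$ for $j<J$, and to $(1-q)^{J-1}$ for $j=J$.

For $j<J$ we have the identity $\varphi_\theta(x)\alpha_j(x/\sqrt{1+\theta})=q$. Hence, pointwise,

$$f(t_j+1,\cdot)\to1\quad(j<J),\qquad f(t_J+1,\cdot)\to\varphi_\theta .$$

Moreover, $f\le C_J\varphi_\theta$ for small $\delta$. Since $\theta\rho_0<1$, dominated convergence yields

$$K_f(\rho_0)-1\to(1-q)^{J-1}\{K_{\varphi_\theta}(\rho_0)-1\},\qquad E[f\log f]\to(1-q)^{J-1}E[\varphi_\theta\log\varphi_\theta].$$

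Choose $J$ large and then $\delta$ small. ∎

*Proof of Theorem 1.* Choose $\varepsilon>0$ such that

$$\frac{(1+\varepsilon)\theta^2}{\kappa y}+\frac{4\varepsilon}{y\rho_0^2}<c,\tag{3.5}$$

and take $T$ from Lemma 5, with largest value $T_{\max}$. On the first $n_0=\lceil n/\kappa\rceil$ intervals, let $\gamma^2=T_{\max}$. On the others, use Lemma 1. This $\gamma$ is admissible. Since $n\sum w_\ell^2\le T_{\max}\bar w$ and $\bar w\ge n_0T_{\max}/n$, we have $\kappa_n\le n/n_0\le\kappa$.

Split (3.2) as $L_{\mathbf u}=L'_{\mathbf u}(\theta)L''_{\mathbf u}$, where $L'_{\mathbf u}(\theta)=\prod_{\ell\le n_0}\varphi_\theta(\mathbf u^T\mathbf Z_\ell)$. Let

$$E'_{\mathbf u}=\Big\{\sum_{\ell\le n_0}(\mathbf u^T\mathbf Z_\ell)^2\le n_0(1+\theta)(1+\varepsilon)\Big\},\qquad E''_{\mathbf u}=\{L''_{\mathbf u}\le e^{2\varepsilon n}\}.$$

Their $P_{\mathbf u}$-probabilities do not depend on $\mathbf u$, and tend to one by the law of large numbers and Lemma 5. The two blocks of intervals are independent under $P_0$, so we treat them separately.

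*The first block.* Put

$$\omega=\sqrt{1+\theta^2\rho^2},\qquad\theta'=\theta/\omega,\qquad d=\frac{\theta-\theta'}{1+\theta'}=\frac{\theta(\omega-1)}{\omega+\theta}\le\omega-1 .$$

On $E'_{\mathbf u}$, the formula for $\varphi_\theta$ gives

$$L'_{\mathbf u}(\theta)\le L'_{\mathbf u}(\theta')\exp\Big\{\frac{n_0}2\big[(1+\varepsilon)d-\log(1+d)\big]\Big\}.$$

By (3.3), $E_0[L'_{\mathbf u}(\theta')L'_{\mathbf v}(\theta')]=\omega^{n_0}$. The expression in square brackets increases in $d\ge0$, so it is at most $(1+\varepsilon)(\omega-1)-\log\omega$. Therefore

$$E_0[L'_{\mathbf u}(\theta)L'_{\mathbf v}(\theta)1_{E'_{\mathbf u}\cap E'_{\mathbf v}}]\le e^{n_0(1+\varepsilon)(\omega-1)}\le e^{n_0(1+\varepsilon)\theta^2\rho^2/2}.$$

*The second block.* If $|\rho|\le\rho_0$, Lemmas 2 and 5 give $K_f(\rho)\le1+\varepsilon\rho^2/\rho_0^2$. If $|\rho|>\rho_0$, we use $L''_{\mathbf u}\le e^{2\varepsilon n}$ on $E''_{\mathbf u}$, together with $E_0L''_{\mathbf v}=1$. In both cases,

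$$E_0[L''_{\mathbf u}L''_{\mathbf v}1_{E''_{\mathbf u}\cap E''_{\mathbf v}}]\le e^{2\varepsilon n\rho^2/\rho_0^2}.$$

By (3.5), for large $p$ the product of the two bounds is at most $e^{cp\rho^2/2}\le(1-\rho^2)^{-cp/2}$. Lemma 3 completes the proof. ∎

### 3.4. Proof of Theorem 2

By scaling, assume that $\int t\,d\nu=1$, and write $\kappa=\int t^2d\nu$. Let $t_0$ be half the smallest point of the support of $\nu$, and put

$$h(x)=x^2-1,\qquad b(t)=\frac{t(t/\kappa-1)}{2t_0},\qquad\beta=\frac\theta{1+\theta}.$$

Then $\int b\,d\nu=0$. Let $b_{\max}$ be the maximum of $|b|$ on the support of $\nu$. Centering and rescaling $\min(x^2,m)$ for large $m$ gives a bounded continuous even function $\psi$ with

$$E\psi(G)=0,\qquad E[\psi(G)h(G)]=2,\qquad b_{\max}^2\|\psi-h\|_2^2<\frac1{4\kappa}.\tag{3.6}$$

Suppose that $\theta$ is so small that $\beta b_{\max}\|\psi\|_\infty\le1$. After observing $B_{t_0}$, draw $T$ from the probability measure

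$$\{1+\beta\,b(t)\,\psi(B_{t_0}/\sqrt{t_0})\}\,\nu(dt).$$

The unconditional law of $T$ is $\nu$. On a sampling interval rescaled to $[0,1)$, let $\gamma^2=2t_0$ on the first half, so that $B_{t_0}=\sqrt{2t_0}\,W^{(1)}_{1/2}$. Let $\gamma^2=2(T-t_0)$ on the second half. Independent repetition gives an admissible $\gamma$ satisfying (3.1).

Let $\Pi_t\psi(x)=E[\psi(B_{t_0}/\sqrt{t_0})\mid B_t/\sqrt t=x]$. The operator $\Pi_t$ is a self-adjoint contraction of $L^2(N(0,1))$, with $\Pi_t1=1$ and $\Pi_th=(t_0/t)h$. Bayes' formula gives the even density

$$f(t,x)=\varphi_\theta(x)\{1+\beta\,b(t)\,\Pi_t\psi(x/\sqrt{1+\theta})\}.$$

By (3.6),

$$E(g^2\mid T=t)=(1+\theta)\{1+2\beta b(t)t_0/t\}=1+\theta t/\kappa .$$

Thus $a_1=\theta^2/(2\kappa)$ exactly, in the notation of Lemma 2.

It remains to control the other coefficients. As $\theta\to0$,

$$\frac{f-1}\theta\to\frac h2+b\,\Pi_t\psi=\frac{t\,h}{2\kappa}+b\,\Pi_t(\psi-h).$$

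The convergence is pointwise. For $\theta\le1/3$ it is dominated by $C(1+x^2)e^{x^2/8}$, so it also holds in $L^2$. The two terms on the right are orthogonal. The first has squared norm $1/(2\kappa)$, and the second has squared norm less than $1/(4\kappa)$ by (3.6).

Hence there is $\theta_0(\nu)>0$ such that $\sum_{k\ge2}a_k\le a_1/2$ for $\theta\le\theta_0(\nu)$. For these $\theta$,

$$K_f(\rho)\le1+a_1(\rho^2+\rho^4/2)\le1-a_1\log(1-\rho^2)\le(1-\rho^2)^{-a_1}.$$

Since $E_0[L_{\mathbf u}L_{\mathbf v}]=K_f(\rho)^n$ and $2na_1/p\to\theta^2/(\kappa y)<c$, Lemma 3 applies without truncation. ∎

### 3.5. Proof of Theorem 3

Leave-one-out arguments are not available, because later increments may depend on the one left out. We instead construct a matrix martingale whose terminal value approximates a resolvent. Moving the spectral parameter while adding rank-one terms is the idea of the barrier method of Batson, Spielman and Srivastava (2012). Chafaï and Tikhomirov (2018) used that method to find sharp spectral edges for independent vectors. The construction is also related to the random characteristics of von Soosten and Warzel (2019).

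**Proposition 2.** *Assume (A.i) and (A.iii). Fix $\delta\in(0,1)$. Let $a\in[\delta,1/\delta]$ be nonrandom, and let $U$ be a nonrandom matrix with at most $M$ orthonormal columns. Put*

$$H_a=\Big(1+\frac{\bar w}a\Big)I-\sum_{\ell=1}^n\frac{\boldsymbol\zeta_\ell\boldsymbol\zeta_\ell^T}{a+pw_\ell}.$$

*The following holds with high probability, uniformly in $a$ and $U$. If $p\sum w_\ell^2\le(1-\delta)a^2$, then there is a positive definite matrix $Q$ with*

$$\|Q\|\le Cp^{1/8},\qquad\|U^TQU-I\|\le Cp^{-1/5},\qquad\|Q^{-1}-H_a\|\le Cp^{-1/5}.$$

*Proof.* Put $\boldsymbol\xi_\ell=\boldsymbol\zeta_\ell/\sqrt a$ and $v_\ell=w_\ell/a$, so that $pv_\ell\le C_0$ for a constant $C_0$. Write $q_\ell(A)=\boldsymbol\xi_\ell^TA\boldsymbol\xi_\ell-v_\ell\operatorname{tr}A$. Define

$$Q_0=I,\qquad Q_\ell=Q_{\ell-1}+Q_{\ell-1}(\boldsymbol\xi_\ell\boldsymbol\xi_\ell^T-v_\ell I)Q_{\ell-1},\qquad m_k(\ell)=p^{-1}\operatorname{tr}Q_\ell^k .$$

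Let $\bar m\ge1$ be a constant to be chosen in Step 3. Let $\ell_*$ be the first $\ell$ with $m_8(\ell)>\bar m$, or $n$ if there is none. The constants $C_0,\dots,C_3$ will not depend on $\bar m$.

When considering a step $\ell\le\ell_*$, we abbreviate $Q=Q_{\ell-1}$, $\boldsymbol\xi=\boldsymbol\xi_\ell$ and $v=v_\ell$. Then

$$Q_\ell=R+\boldsymbol\eta\boldsymbol\eta^T,\qquad\text{where }R=Q-vQ^2,\quad\boldsymbol\eta=Q\boldsymbol\xi .$$

We have $\|Q\|\le(\bar mp)^{1/8}$, so $v\|Q\|\le1/2$ for large $p$. By induction, $0<R\le Q$ and $Q_\ell>0$ for $\ell\le\ell_*$. By Jensen's inequality, $m_k(\ell-1)\le\bar m$ for $k\le8$.

*Step 1: martingale terms.* The event $\{\ell\le\ell_*\}$ belongs to $\mathcal F_{\tau_{\ell-1}}$. By Lemma 4 and Markov's inequality, with high probability,

$$\max_{\ell\le\ell_*}|q_\ell(Q_{\ell-1}^k)|\le p^{-2/5}\quad(k=0,1,2),\qquad\max_{\ell\le\ell_*}\Big|\sum_{j\le\ell}q_j(A_j)\Big|\le p^{-1/5}.\tag{3.7}$$

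In the second bound, $(A_j)$ is any one of the following finitely many sequences:

* $Q_{j-1}^k/p$, for $0\le k\le9$;
* the symmetric part of $Q_{j-1}\mathbf u\mathbf u'^TQ_{j-1}$, for columns $\mathbf u,\mathbf u'$ of $U$.

Indeed, the matrices in the first bound have Frobenius norm $O(p^{1/2})$, and those in the second have Frobenius norm $O(p^{1/4})$.

From now on, assume (3.7) and $p\sum v_\ell^2\le1-\delta$. The increments of $m_1(\ell)$ and of $\mathbf u^TQ_\ell\mathbf u'$ are among the $q_\ell(A_\ell)$. Hence

$$|m_1(\ell)-1|\le p^{-1/5},\qquad\|U^TQ_\ell U-I\|\le Mp^{-1/5}\qquad(\ell\le\ell_*).\tag{3.8}$$

*Step 2: the second moment.* Expanding the square and dropping a nonpositive term gives

$$\operatorname{tr}Q_\ell^2\le\operatorname{tr}Q^2+2q_\ell(Q^3)+|\boldsymbol\eta|^4+v^2\operatorname{tr}Q^4,\qquad|\boldsymbol\eta|^2=pv\,m_2(\ell-1)+q_\ell(Q^2).$$

By (3.7), for $\ell\le\ell_*$,

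$$m_2(\ell)\le z_\ell:=1+Cp^{-1/5}+\sum_{j\le\ell}pv_j^2\,m_2(j-1)^2 .$$

Now $1/z_{\ell-1}-1/z_\ell\le(z_\ell-z_{\ell-1})/z_{\ell-1}^2\le pv_\ell^2$. Summing gives $1/z_\ell\ge\delta-o(1)$. This is the step that determines the threshold. For large $p$ we conclude that

$$m_2(\ell)\le2/\delta,\qquad|\boldsymbol\eta|^2\le C_1:=1+2C_0/\delta .$$

*Step 3: the eighth moment.* Expand $\operatorname{tr}(R+\boldsymbol\eta\boldsymbol\eta^T)^8$. Since $R$ commutes with $Q$, and $(1-x)^8\le1-8x+28x^2$ on $[0,1]$, the terms with at most one factor $\boldsymbol\eta\boldsymbol\eta^T$ satisfy

$$\operatorname{tr}R^8+8\boldsymbol\eta^TR^7\boldsymbol\eta\le\operatorname{tr}Q^8+8q_\ell(Q^9)+28v^2\|Q\|^2\operatorname{tr}Q^8 .$$

The last term is at most $m_8(\ell-1)$ for large $p$.

Each remaining term has the form $\prod_{i=1}^k\boldsymbol\eta^TR^{j_i}\boldsymbol\eta$, with $2\le k\le8$ and $\sum j_i=8-k$. Hölder's inequality for the spectral measure of $R$ at $\boldsymbol\eta$ bounds it by

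$$|\boldsymbol\eta|^{2(k-1)}\boldsymbol\eta^TR^{8-k}\boldsymbol\eta\le C_1^7\,\boldsymbol\xi^TQ^{10-k}\boldsymbol\xi\le C_1^7\,\boldsymbol\xi^T(I+Q^8)\boldsymbol\xi .$$

With $C_2=2^8C_1^7$ and $C_3=C_0C_2+1$, we obtain

$$m_8(\ell)\le m_8(\ell-1)+\frac{C_3}p\{1+m_8(\ell-1)\}+\frac1p\,q_\ell(8Q^9+C_2I+C_2Q^8).$$

By (3.7) and the discrete Gronwall inequality, $1+m_8(\ell)\le3e^{C_3n/p}$ for $\ell\le\ell_*$ and large $p$. Choose $\bar m=3e^{2C_3/y}$. Then $m_8(\ell_*)<\bar m$, so $\ell_*=n$. Together with (3.8), this shows that $Q_n$ has the first two required properties.

*Step 4: the inverse.* Put $\boldsymbol\xi'_\ell=(I-vQ)^{-1}\boldsymbol\xi$ and $d_\ell=\boldsymbol\xi^TQ(I-vQ)^{-1}\boldsymbol\xi\ge0$. Since $R^{-1}=Q^{-1}+v(I-vQ)^{-1}$, the Sherman–Morrison formula gives

$$Q_\ell^{-1}=Q^{-1}+v(I-vQ)^{-1}-\frac{\boldsymbol\xi'_\ell\boldsymbol\xi_\ell'^T}{1+d_\ell}.$$

We have $\|(I-vQ)^{-1}-I\|\le Cp^{-7/8}$. By (3.7) and (3.8), it follows that

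$$|\boldsymbol\xi_\ell|\le C,\qquad|\boldsymbol\xi'_\ell-\boldsymbol\xi_\ell|\le Cp^{-7/8},\qquad|d_\ell-pv_\ell|\le Cp^{-1/5}.$$

Let $\Xi$ and $\Xi'$ have columns $\boldsymbol\xi_\ell$ and $\boldsymbol\xi'_\ell$. Summing over $\ell$ gives, in spectral norm,

$$Q_n^{-1}=(1+\bar w/a)I-\Xi'\operatorname{diag}\{(1+d_\ell)^{-1}\}\,\Xi'^T+O(p^{-7/8}).$$

The left side is positive definite and the $d_\ell$ are bounded, so $\|\Xi'\|\le C$. Also $\|\Xi'-\Xi\|_F\le Cp^{-3/8}$. Replacing $\Xi'$ by $\Xi$ and $d_\ell$ by $pv_\ell$ therefore changes the right side by $O(p^{-1/5})$, and produces $H_a$. ∎

*Proof of Theorem 3.* We work on the event (3.4), which already gives the assertion about $\hat\theta_*$. By (A.iii), $\theta_*$ and $\bar w$ are bounded above and away from zero.

First apply Proposition 2 with a constant $a$ so large that its condition always holds. Then $H_a\ge-o(1)I$, which gives

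$$\Big\|\sum_\ell\boldsymbol\zeta_\ell\boldsymbol\zeta_\ell^T\Big\|\le C.\tag{3.9}$$

Hence $\|\widehat\Sigma(s)\|\le C/s$. There is thus a constant $s_{\max}>M$ such that $N(s)=0$ for $s>s_{\max}$, and (2.2) holds for those $s$.

Now consider $s\in[\theta_*+\varepsilon,s_{\max}]$. Since $p\sum w_\ell^2=\theta_*^2\bar w^2$, there is a nonrandom $\delta>0$ such that, for all these $s$,

$$s\bar w\in[2\delta,1/(2\delta)],\qquad p\sum_\ell w_\ell^2\le(1-2\delta)(s\bar w)^2 .$$

Let the columns of $U$ be orthonormal eigenvectors of $\Lambda^T\Lambda$ for the eigenvalues $1+\theta_1,\dots,1+\theta_r$. By a union bound, Proposition 2 holds simultaneously for all $a$ in a grid of mesh $1/p$ in $[\delta,1/\delta]$. The grid point $a$ nearest to $s\bar w$ satisfies its condition. By (3.4) and (3.9), the matrix

$$H=(1+1/s)I-\Lambda^{-1}\widehat\Sigma(s)\Lambda^{-T}$$

is within $Cp^{-2/5}$ of $H_a$. With $Q$ from Proposition 2, we get

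$$\|Q^{1/2}HQ^{1/2}-I\|\le Cp^{1/8-1/5}\to0 .$$

Thus $H>0$ and $U^TH^{-1}U=I+o(1)$, uniformly in $s$.

Since $(\Lambda^T\Lambda)^{-1}=I-U\operatorname{diag}\{\theta_i/(1+\theta_i)\}U^T$, we have

$$\Lambda^{-1}\{(1+1/s)I-\widehat\Sigma(s)\}\Lambda^{-T}=H-UDU^T,\qquad D=\operatorname{diag}\Big\{1+\frac{\theta_i-s}{s(1+\theta_i)}\Big\}.$$

By Sylvester's law of inertia, $N(s)$ is the number of negative eigenvalues of $H-UDU^T$. As $H>0$, this is the number of eigenvalues above one of

$$D^{1/2}U^TH^{-1}UD^{1/2}=D+o(1).$$

Weyl's inequality now gives (2.2).

It remains to deduce (2.3). If $s\ge\max(\theta_i,\theta_*)+\varepsilon$, then $N(s)<i$, so $\hat\theta_i\le\max(\theta_i,\theta_*)+\varepsilon$. If $\theta_i\ge\theta_*+2\varepsilon$, then $N(\theta_i-\varepsilon)\ge i$, so $\hat\theta_i\ge\theta_i-\varepsilon$. In the remaining case, $\hat\theta_i\ge\hat\theta_*\ge\max(\theta_i,\theta_*)-3\varepsilon$. ∎

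## 4. Conclusion and discussions

For driftless processes in class $\mathcal C$ satisfying (A.i)–(A.iii), the results are as follows.

* The theorem of Zheng and Li on the TVARCV matrix does not extend to its largest eigenvalue, even with leverage through a single Brownian coordinate.
* No other procedure restores the i.i.d. threshold $\sqrt y$ for all volatilities. Over those with quarticity ratio at most $\kappa$, the worst-case threshold is exactly $\sqrt{\kappa y}$.
* Partial adjustment attains this threshold without knowledge of $\kappa$, of the number of spikes, or of the form of the leverage.

The loss requires feedback within sampling intervals, through either the volatility or the observation times. By Proposition 1(i), it disappears when each weight is asymptotically known at the start of its interval.

Several questions remain. For a prescribed weight law $\nu$, we have matched the upper bound only for small $y$. We have not treated the critical case $\theta=\sqrt{\kappa y}$, a general bulk spectrum, or microstructure noise. Theorem 3 also excludes drift. A drift bounded in each coordinate does not affect the LSD, but it can add a matrix of norm of order one to the RCV matrix, and so needs separate treatment here.

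## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33** 1643–1697.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* **97** 1382–1408.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** 1704–1721.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170** 847–889.

Ding, Y. and Zheng, X. (2022). High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation. arXiv:2211.10203.

Heinrich, C. and Podolskij, M. (2014). On spectral distribution of high dimensional covariation matrices. arXiv:1410.6764.

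Li, W., Wang, Q., Yao, J. and Zhou, W. (2022). On eigenvalues of a high-dimensional spatial-sign covariance matrix. *Bernoulli* **28**. arXiv:1901.10549.

Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. *Econometric Theory* **30** 580–605.

Lu, Y. M. and Li, G. (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* **9** 507–541.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19** 703–773.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41** 1204–1231.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* **46** 2416–2451.

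Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.* **27**.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* **24**.

Wang, Z., Yang, Q. and Han, X. (2026). Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538.

Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Ann. Statist.* **46** 500–525.

Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. *Ann. Statist.* **39** 3121–3151.
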